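# Robust Lossy Computing with Adaptively Ordered Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*—A decoder computes a symbol-wise function from an encoder's message and from its own cost-constrained measurements, which may fail. Ahmadi and Simeone found the rate-distortion-cost function when the sensor has one working mode and all measurement actions are fixed by the message. Here, for finite memoryless sources, the decoder measures each symbol once but chooses the order and the actions adaptively, and the sensor has finitely many working modes, the actual one being known only to the decoder. Two conclusive results are obtained. (*i*) With one working mode and arbitrary distortion measures, the exact strong converse exponent is derived, and adaptation improves neither the rate nor the exponent. (*ii*) With any number of working modes, the optimal rate is derived when the decoder must recover the source with vanishing distortion whenever its sensor works, and must meet an arbitrary distortion constraint otherwise. In this case no mode pays for the actions of another. In an example with $N$-bit symbols, the rate drops from $N-O(\log N)$ with non-adaptive actions to $O(\log N)$.

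## I. Introduction

A receiver in a sensor network can often supplement a transmitted description with local measurements. These consume resources, and the transmitter may not know the condition of the device that takes them. The description then has to steer the device and remain useful whatever that condition is.

Ahmadi and Simeone [1] modeled this situation by combining lossy function computation [2], the side information "vending machine" [3], and the Heegard-Berger-Kaspi problem [4], [5]. An encoder describes $X^n$ to two decoders. Decoder 1, whose sensor has failed, produces an estimate $\hat T_1^n$ from the message. Decoder 2 maps the message into actions $A^n$, obtains measurements $Z^n$, and produces $\hat T_2^n$. By [1, Proposition 1], the optimal rate is the minimum of
$$I(X;A,\hat T_1)+I(X;U|A,\hat T_1,Z) \tag{1}$$
under the distortion and cost constraints, where $U$ is an auxiliary variable. This paper extends that result in three respects.

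1) *Adaptive order and actions*: The decoder may use past measurements to decide which symbol to measure next, and how. Whether adaptive actions help was asked in [3]. For measurements in the natural order, Choudhuri and Mitra [7] showed that they do not reduce the point-to-point rate. This was extended to cascade models in [8], and adaptive acquisition in two-way communication was studied in [9]. We also leave the order free.

2) *Several working modes*: A sensor that has not failed may follow one of $K$ measurement channels. This amounts to $K$ measuring decoders. The closest result is that of Chia, Asnani and Weissman [6, Theorem 1], who solved the lossless problem with non-adaptive actions. There, every decoder pays for the description of all the actions. Adaptive actions at nodes with different side information were left aside in [8, Sec. IV].

3) *Rates below the optimum*: The result in [1] concerns expected distortions and costs, and does not determine the probability of meeting the constraints at lower rates. For the Wyner-Ziv problem, Oohama [10] proved that this probability decays exponentially, and Watanabe [12], building on [11], found the exact exponent. Second-order rates for Wyner-Ziv and Heegard-Berger coding appear in [13], [14]. These works concern side information that is not controlled by actions.

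Our contributions are the following. In Sec. III, we give a single-letter formula that is exact in two cases: for $K=1$ with arbitrary distortions, where it equals (1), and for every $K$ when decoder 2 has a zero-distortion task that forces it to identify $X$. Achievability uses a block-Markov code on a $K$-dimensional array, which each mode traverses in its own direction. In Sec. III-A, we show that the gain over the optimal non-adaptive rate of [6] can be an arbitrarily large factor, and that the same holds against adaptive actions in the natural order. In Sec. IV, we return to $K=1$, the setting of [1], and derive the exact strong converse exponent with or without adaptation. Proofs are in the appendices.

*Notation*: All alphabets are finite and logarithms are binary. We write $[a,b]$ for a range of integers, $[t]^+=\max\{t,0\}$, and $\inf\emptyset=\min\emptyset=\infty$. Vector inequalities, and the addition of a scalar to a vector, are componentwise.

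## II. System Model

We define the codes and the rate-distortion-cost function in Sec. II-A, and the probability of success in Sec. II-B.

### A. Computing with Adaptively Ordered Measurements

The pairs $(X_i,Y_i)$, $i\in[1,n]$, are independent and identically distributed (i.i.d.) with probability mass function (pmf) $p(x,y)$. The encoder observes $X^n$. In mode $\theta\in[1,K]$, the measurement channel is $p_\theta(z|x,y,a)$. Only decoder 2 knows $\theta$. Decoder $j\in\{1,2\}$ estimates $f_j(X_i,Y_i,Z_i)$ under a distortion measure $d_j$, and action $a$ costs $\Lambda(a)$. Distortions and costs are finite and nonnegative. We collect them in the vector
$$c=\big(d_1(f_1(x,y,z),\hat t_1),\ d_2(f_2(x,y,z),\hat t_2),\ \Lambda(a)\big),$$
and write $\bar c_n$ for its average over the $n$ positions. The target in mode $\theta$ is $\Delta_\theta=(D_1,D_{2\theta},\Gamma_\theta)$, and $\Delta=(\Delta_1,\dots,\Delta_K)$.

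*Definition 1:* A *free-order* $(n,R)$ code consists of an encoder $M=\mathrm g(X^n)$ with at most $2^{nR}$ values; a decoding function $\hat T_1^n=\mathrm h_1(M)$; measurement rules
$$(J_t,A_{J_t})=\ell_{\theta,t}(M,Z_{J_1},\dots,Z_{J_{t-1}}),\qquad t\in[1,n], \tag{2}$$
which select a position $J_t\notin\{J_1,\dots,J_{t-1}\}$ and an action for it; and decoding functions $\hat T_2^n=\mathrm h_{2\theta}(M,Z^n)$. Given the sources and the earlier measurements, $Z_{J_t}$ has pmf $p_\theta(\cdot|X_{J_t},Y_{J_t},A_{J_t})$. The code is *sequential* if $J_t=t$ in every mode. It is *non-adaptive* if, in addition, $A^n$ depends only on $(\theta,M)$.

Each position is thus visited once. Skipping a measurement can be one of the actions. In mode $\theta$ the joint pmf is
$$P_\theta(x^n,y^n,z^n)=\prod_{i=1}^n p(x_i,y_i)\,p_\theta(z_i|x_i,y_i,a_i), \tag{3}$$
where $a^n$ is obtained by running (2) on $\mathrm g(x^n)$ and $z^n$.

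*Definition 2:* A rate $R\ge0$ is achievable if, for every $\epsilon>0$ and all large $n$, some $(n,R)$ code satisfies $\mathrm E_\theta[\bar c_n]\le\Delta_\theta+\epsilon$ for all $\theta$. The infima of the achievable rates for free-order, sequential and non-adaptive codes are denoted by
$$R^{\rm fo}(\Delta)\le R^{\rm seq}(\Delta)\le R^{\rm na}(\Delta).$$

*Remark 1:* Non-adaptive codes with $K=1$ are the codes of [1]. Non-adaptive codes with general $K$ correspond to decoders that take separate actions in [6, Remark 2.1].

### B. Probability of Success

*Definition 3:* For $K=1$, $P_n^{\rm fo}(R,\Delta)$ is the maximum of $\Pr[\bar c_n\le\Delta]$ over free-order $(n,R)$ codes. The quantities $P_n^{\rm seq}$ and $P_n^{\rm na}$ are defined likewise.

Success requires the two distortion constraints and the cost constraint to hold together.

## III. Robust Lossy Computing with Adaptive Measurements

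In this section, we study $R^{\rm fo}(\Delta)$. Throughout, $V=(\hat T_1,A)$. A pmf
$$p(x,y)\,q(v,u|x)\,p_\theta(z|x,y,a), \tag{4}$$
together with a function $\hat T_2=\hat t_2(V,U,Z)$, is called *$\theta$-admissible* if $\mathrm E[c]\le\Delta_\theta$. For a test channel $\pi(\hat t_1|x)$, define
$$R_\theta(\pi)=\inf\,[I(X;V)+I(X;U|V,Z)], \tag{5}$$
where the infimum is over the $\theta$-admissible choices with $q(\hat t_1|x)=\pi(\hat t_1|x)$. This is the rate (1) for mode $\theta$ alone, with the test channel of decoder 1 prescribed.

*Definition 4:* In mode $\theta$, a map $\psi:\mathcal Z\to\hat{\mathcal T}_2$ *serves* a symbol $x$ of positive probability under action $a$ if
$$\sum_{y,z}p(y|x)\,p_\theta(z|x,y,a)\,d_2(f_2(x,y,z),\psi(z))=0.$$
The mode is *resolving* if, whenever one map serves two distinct symbols $x,x'$ under the same action $a$, the pmfs $p_\theta(z|x,a)$ and $p_\theta(z|x',a)$ have disjoint supports.

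If $f_2=x$ and $d_2$ is the Hamming distortion, every measurement channel is resolving. So is the binary product example of [1, Sec. III-A] with $0<p\le 1/2$, where no map serves both symbols.

*Proposition 1:* Assume that either

(a) $K=1$, with arbitrary functions, distortion measures and targets; or

(b) $K$ is arbitrary, every mode is resolving, and $D_{2\theta}=0$ for all $\theta$.

Then
$$R^{\rm fo}(\Delta)=\inf_{\pi}\ \max_{\theta}\ R_\theta(\pi). \tag{6}$$
Moreover, in case (b),
$$R_\theta(\pi)=\min_{q(a|x,\hat t_1)}\ [I(X;\hat T_1,A)+H(X|\hat T_1,A,Z)]. \tag{7}$$
The minimum is evaluated in mode $\theta$ subject to $\mathrm E[d_1]\le D_1$ and $\mathrm E[\Lambda(A)]\le\Gamma_\theta$, using only pairs $(x,a)$ for which some map serves $x$ under $a$.

Proposition 1 follows from two bounds that hold without assumptions (a) or (b).

*Proposition 2:* For every $K$ and $\Delta$, $R^{\rm fo}(\Delta)$ is at least the right-hand side of (6). Conversely,
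$$R^{\rm fo}(\Delta)\le I(X;W)+\max_\theta\,(\alpha_\theta+\beta_\theta), \tag{8}$$
where
$$\alpha_\theta=I(U;A_\theta|W),\qquad \beta_\theta=[I(X;U|W)-I(U;A_\theta,Z_\theta|W)]^+,$$
for any pmfs
$$p(x,y)\,q(w,u|x)\,q_\theta(a|w,u)\,p_\theta(z|x,y,a) \tag{9}$$
and functions $\hat t_1(w)$ and $\hat t_{2\theta}(w,u,a,z)$ that satisfy $\mathrm E_\theta[c]\le\Delta_\theta$ for all $\theta$.

The rate (8) can be read as follows. The layer $W$ is decoded without measurements. Mode $\theta$ then needs $\alpha_\theta$ bits per symbol before measuring a block, to learn its actions, and $\beta_\theta$ bits afterwards, to identify $U$. We place the blocks on an array and send one hash of the description of a block and the action indices of $K$ neighboring blocks, one neighbor per mode. Mode $\theta$ moves in a direction in which the $K-1$ neighbors assigned to the other modes have already been decoded. It computes their action indices itself, so the whole hash is available for what it still needs.

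*Remark 2:* Chains of blocks that different receivers decode in opposite directions are used in universal polar coding [15], [16]. We borrow this idea. Here the direction also determines the order of the physical measurements, and its purpose is to cancel the control information of the other modes.

*Remark 3:* For $K=1$, (6) is the minimum of (1), after $V$ is absorbed into $U$ in the decoding function. Hence the formula of [1] remains optimal against all the rules (2). The first-order conclusions of [7], [8] concern the natural order.

*Remark 4:* Consider lossless reproduction of $X$ without decoder 1 and without costs. Then [6, Theorem 1] and Proposition 1 give, respectively,
$$R^{\rm na}=H(X)-\max_{q(a_1,\dots,a_K|x)}\ \min_\theta\ I(X;Z_\theta|A_1,\dots,A_K),$$
$$R^{\rm fo}=H(X)-\min_\theta\ \max_{q(a_\theta|x)}\ I(X;Z_\theta|A_\theta).$$
The second rate is what the worst mode would need even if the encoder knew the mode.

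### A. A Polynomial Example

Let $k\ge4$ be a power of two, and let $\mathbb F$ be the field with $K=2k^3$ elements. The source symbol $X$ is a uniformly distributed polynomial over $\mathbb F$ of degree less than $k$, so that it carries $N=k\log K$ bits. Modes and actions are identified with elements of $\mathbb F$, and
$$Z=\begin{cases}X&\text{if }A=X(\theta),\\ \perp&\text{otherwise,}\end{cases} \tag{10}$$
where $\perp$ is an erasure. There are no costs, and decoder 1 is unconstrained. In every mode, decoder 2 must reproduce $X$ within Hamming distortion $D\in[0,1)$.

*Proposition 3:* In this example,
$$R^{\rm fo}\le\frac Nk,\qquad R^{\rm seq}\ge\Big(\frac{1-D}2-\frac1k\Big)N,\qquad R^{\rm na}\ge\Big(1-D-\frac2k\Big)N.$$

Since $N/k=O(\log N)$, at $D=0$ non-adaptive codes *save* only $O(\log N)$ bits per symbol, whereas free-order codes *spend* only $O(\log N)$ bits. The reason is that each mode needs one evaluation of $X$, while any $k$ evaluations determine $X$. The bound on $R^{\rm seq}$ shows that the freedom of order is essential for this gain.

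*Remark 5:* Two modes suffice for a strict gain. Let $X$ be uniform on $[1,16]^2$, interpret $X(\theta)$ in (10) as coordinate $\theta\in\{1,2\}$, and take $D=0$. Then $R^{\rm fo}\le4$, while $R^{\rm na}\ge6-\log3>4.4$ (see Appendix D).

## IV. Strong Converse Exponent

In this section, $K=1$ and the index $\theta$ is dropped. Let $\mathcal Q$ be the set of pmfs $q$ of $(X,Y,Z,V,U,\hat T_2)$ with
$$|\mathcal U|=|\mathcal X||\mathcal Y||\mathcal Z||\hat{\mathcal T}_2|+1$$
and with $p(x,y)p(z|x,y,a)>0$ on the support of $q$. No Markov condition is imposed. Define
$$\Xi(q)=D\big(q\,\big\|\,p(x,y)\,q(v,u|x)\,p(z|x,y,a)\,q(\hat t_2|v,u,z)\big),$$
$$r(q)=I(X;V)+I(X;U|V)-I(Z;U|V),$$
and
$$F(R,\Delta)=\min_{q\in\mathcal Q:\ \mathrm E_q[c]\le\Delta}\big\{\Xi(q)+[r(q)-R]^+\big\}. \tag{11}$$

*Proposition 4:* Let $K=1$ and $R\ge0$. For every $n$,
$$P_n^{\rm fo}(R,\Delta)\le2^{-nF(R,\Delta)}. \tag{12}$$
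If $F(R,\Delta)<\infty$, there is a constant $C$ such that, for all large $n$,
$$P_n^{\rm na}(R,\Delta+C/n)\ge n^{-C}\,2^{-nF(R,\Delta)}. \tag{13}$$
Consequently, for each of the three classes of codes,
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ -\frac1n\log P_n(R,\Delta+\epsilon)=F(R,\Delta), \tag{14}$$
and the same holds with $\liminf$. Finally, $F(R,\Delta)>0$ if and only if $R$ is smaller than the constrained minimum of (1).

The term $\Xi(q)$ is the price of an atypical joint behavior of the source, the measurements and the estimate. The second term in (11) is the price of the description bits that do not fit in the message. By (12) and (13), an adaptive decoder cannot exploit fortunate early measurements to improve the exponent.

*Remark 6:* With a single action, $Z=Y$, and no decoder 1, (11) is the exponent of Watanabe [12, Theorem 1]. Our converse follows the change-of-measure method of [11], [12], with the soft Markov constraints introduced in [10]. The additional step is a version of the Csiszár sum identity for an order that depends on the measurements.

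## V. Concluding Remarks

The value of adaptive measurement depends on what the encoder does not know about the sensor. If the sensor either works in a known way or fails, the rate of [1] cannot be improved, and non-adaptive codes attain the exact strong converse exponent. With several working modes, adaptation in a free order can reduce the rate by an arbitrarily large factor, and the optimal rate has a single-letter form for resolving modes at zero distortion. For $K\ge2$ and general distortions we have only the bounds of Proposition 2. That case contains the Heegard-Berger problem with non-degraded side information, and we do not claim that either bound is tight there.

## Appendix A: Lower Bound in Proposition 2

Fix a mode, and define $\mathcal Q$, $\Xi$ and $r$ for its channel as in Sec. IV. For a pmf $q$, put
$$\kappa=\mathrm E_q[-\log (p(X,Y)p(Z|X,Y,A))],$$
$$\Psi=H(X|V,U)-H(Z|V,U),\qquad G=H(X,Y|V,U,Z,\hat T_2).$$
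The joint entropy under $q$ is $H(V,U)+H(Z|V,U)+H(\hat T_2|V,U,Z)+G$. Expanding the definitions therefore gives
$$\Xi=\kappa-H(X)+\Psi-G,\qquad \Xi+r=\kappa-H(Z|V)-G. \tag{15}$$
In particular, $\Xi$ and $r$ are continuous on the compact set $\mathcal Q$.

*Lemma 1:* Consider a free-order $(n,R)$ code with joint pmf $P$ as in (3), and any pmf $Q$ of $(X^n,Y^n,Z^n)$ supported within the support of $P$. There is $q\in\mathcal Q$ such that
$$D(Q\|P)\ge n\big(\Xi(q)+[r(q)-R]^+\big), \tag{16}$$
and the $(X,Y,Z,V,\hat T_2)$-marginal of $q$ is the average over $i$ of the laws of $(X_i,Y_i,Z_i,V_i,\hat T_{2i})$ under $Q$.

*Proof:* The message, order, actions and estimates are functions of $(X^n,Z^n)$. All entropies below are computed under $Q$. A subscript $(t)$ refers to position $J_t$. Define
$$\Omega_t=(M,Z_{(1)},\dots,Z_{(t-1)}),\qquad S_t=[1,n]\setminus\{J_1,\dots,J_t\},\qquad U_t=(\Omega_t,X_{S_t}).$$
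The symbols in $X_{S_t}$ are listed by position, not by their future time of measurement. Note that $J_t$, $S_t$ and $V_{(t)}$ are functions of $\Omega_t$.

Let $\tau$ be uniform on $[1,n]$ and independent of everything else. Let $q$ be the law of the variables at position $J_\tau$ together with $U=(\tau,U_\tau)$. Since $(J_t)$ is a permutation for every outcome, $q$ has the required marginal. By (3),
$$D(Q\|P)=n\kappa-H(M)-H(Z^n|M)-H(X^n,Y^n|M,Z^n). \tag{17}$$

Given $M$, the sequences $Z^n$ and $(Z_{(t)})_{t=1}^n$ determine each other, as in data-dependent scanning [19]. Thus
$$H(Z^n|M)=\sum_tH(Z_{(t)}|\Omega_t)\le nH(Z|V). \tag{18}$$
Given $(M,Z^n)$, the order and the estimates are known. The chain rule in reverse order of measurement yields
$$H(X^n,Y^n|M,Z^n)\le\sum_tH(X_{(t)},Y_{(t)}|U_t,Z_{(t)},\hat T_{2(t)})=nG. \tag{19}$$
Using $H(M)\le nR$ and (17)–(19), we obtain $D(Q\|P)\ge n(\Xi+r-R)$ from (15).

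Next, let $\Phi_t=H(X_{S_t}|\Omega_{t+1})$, so that $\Phi_0=H(X^n|M)$ and $\Phi_n=0$. Since $\Omega_t$ determines the splitting $S_{t-1}=S_t\cup\{J_t\}$,
$$\begin{aligned}\Phi_{t-1}-\Phi_t&=H(X_{(t)}|U_t)+I(X_{S_t};Z_{(t)}|\Omega_t)\\&=H(X_{(t)}|U_t)-H(Z_{(t)}|U_t)+H(Z_{(t)}|\Omega_t).\end{aligned}$$
Summing over $t$ gives $H(X^n|M)-H(Z^n|M)=n\Psi$. As $M$ is a function of $X^n$,
$$H(M)+H(Z^n|M)=H(X^n)-n\Psi\le n(H(X)-\Psi).$$
Together with (15), (17) and (19), this gives $D(Q\|P)\ge n\Xi$, and (16) follows.

It remains to reduce the alphabet of $U$. For each $v$, apply the support lemma [17] to preserve the conditional pmf of $(X,Y,Z,\hat T_2)$ and the contributions of $v$ to $\Psi$ and $G$. This takes at most $|\mathcal X||\mathcal Y||\mathcal Z||\hat{\mathcal T}_2|+1$ letters, whose labels can be reused for different $v$. By (15), $\Xi$ and $r$ are unchanged. ∎

Now let $R$ be achievable, and take a sequence of codes with $\epsilon\to0$. Apply Lemma 1 in each mode with $Q=P_\theta$. The resulting pmfs satisfy $\Xi=0$, $r\le R$ and $\mathrm E[c]\le\Delta_\theta+\epsilon$. They have the same $(X,\hat T_1)$-marginal, because the law of $(X^n,\hat T_1^n)$ does not depend on $\theta$. Pass to a subsequence along which all $K$ pmfs converge, and let $\pi$ be the common limiting test channel.

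Since $\Xi=0$, each limit has the form (4), with $\hat T_2$ drawn from a kernel $q(\hat t_2|v,u,z)$. Replacing this kernel by the best deterministic function does not increase $\mathrm E[d_2]$, and leaves $r$ and the other constraints unchanged. The Markov chain $U-(X,V)-Z$ gives $r=I(X;V)+I(X;U|V,Z)$. Hence $R_\theta(\pi)\le R$ for all $\theta$. ∎

## Appendix B: Upper Bound in Proposition 2

Fix the pmfs (9) and $\delta>0$, and let $\rho=\max_\theta(\alpha_\theta+\beta_\theta)$. Conditional pmfs are defined arbitrarily at conditioning values of probability zero.

*1) Selection rule.* We select codewords by rejection sampling (see, e.g., [18]). Consider a pmf $q(s,b,e)$ and i.i.d. pairs $(S^n,B^n)$. Draw $\lceil2^{n(I(B;E|S)+2\delta)}\rceil$ codewords independently from $q^n(\cdot|S^n)$, each with an independent mark uniform on the unit interval. Put
$$\gamma=2^{n(I(B;E|S)+\delta)},\qquad \lambda(e^n)=\frac{q^n(e^n|S^n,B^n)}{\gamma\,q^n(e^n|S^n)}.$$
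A codeword is accepted if its mark is at most $\lambda$ and $\lambda\le1$. Select the first accepted codeword, or the first codeword if none is accepted.

Each codeword is accepted with probability $\mu/\gamma$, where $\mu=q^n(\lambda\le1|S^n,B^n)$. By the law of large numbers, $\mu\to1$ in probability. No codeword is accepted with probability at most $\exp(-\mu2^{n\delta})$. An accepted codeword has law $q^n(\cdot|S^n,B^n)$ conditioned on $\lambda\le1$. Thus $(S^n,B^n)$ and the selected codeword are jointly within $o(1)$ of the i.i.d. law in total variation. The same holds if the input law is only within $o(1)$ of the i.i.d. law. For large $n$, each codeword is rejected with probability at least $1-1/\gamma\ge1/2$, whatever the input.

*2) One block.* Generate a codebook $\{w^n(m)\}$. For each $m$, generate conditionally independent codebooks $\{u^n(m,l)\}$ and $\{a_\theta^n(m,s)\}$, $\theta\in[1,K]$. The marks are part of the codebooks. The sizes, and the selected indices $m$, $l$ and $s_\theta$, are given by the rule above with $(S,B,E)$ equal to
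$$(\emptyset,X,W),\qquad(W,X,U),\qquad(W,U,A_\theta),$$
respectively. In particular, once the codebooks are fixed, *every $s_\theta$ is a function of $(m,l)$*.

Suppose that the block is measured in mode $\theta$ with actions $a_\theta^n(m,s_\theta)$. By step 1, the sources, the selected codewords and the measurements are jointly within $o(1)$ of the i.i.d. law (9). With probability tending to one, the symbol-wise estimates therefore give a block average of $c$ that is at most $\Delta_\theta+\delta$.

Let $\mathcal L$ be the list of indices $l'$ such that
$$\frac{q^n_\theta(u^n(m,l')|w^n,a_\theta^n,z^n)}{q^n(u^n(m,l')|w^n)}\ge2^{n(I(U;A_\theta,Z_\theta|W)-\delta)}. \tag{20}$$
The list is determined by $(m,s_\theta,z^n)$ and the codebooks, and it contains $l$ with probability tending to one.

To bound its size, condition on the source block, the selected indices and codewords, whether a $U$-codeword was accepted, and the measurements. The actions and measurements depend on the $U$-codebook only through the selected codeword. Every other codeword $u^n(m,l')$ therefore has law $q^n(\cdot|w^n)$, possibly conditioned on rejection, and this law is at most $2q^n(\cdot|w^n)$. The ratio in (20) has mean at most one under $q^n(\cdot|w^n)$. By Markov's inequality, the expected number of wrong indices in $\mathcal L$ is at most $4\cdot2^{n(\beta_\theta+3\delta)}$. Hence, with probability tending to one,
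$$l\in\mathcal L\quad\text{and}\quad|\mathcal L|\le2^{n(\beta_\theta+4\delta)}. \tag{21}$$

*3) Encoding.* Fix $L\ge3$. Split $nL^K$ source symbols into blocks of length $n$, indexed by $b\in[1,L]^K$. Let $m(b)$, $l(b)$ and $s_\theta(b)$ be the indices of block $b$, and let $e_1,\dots,e_K$ be the unit vectors. Call $b$ a boundary block if one of its coordinates is $1$ or $L$. The encoder sends:

- $m(b)$ for every block;
- $l(b)$ for every boundary block;
- for every $b\in[1,L-1]^K$, the value
$$\mathrm{bin}\big(l(b),\,s_1(b+e_1),\dots,s_K(b+e_K)\big). \tag{22}$$

Here $\mathrm{bin}$ is a uniformly random function with $\lceil2^{n(\rho+7\delta)}\rceil$ values, independent of the codebooks. The fraction of boundary blocks is at most $2K/L$, so the rate is at most
$$I(X;W)+\rho+9\delta+\frac{2K}{L}\big(I(X;U|W)+2\delta\big)+o(1). \tag{23}$$

*4) Decoding.* Decoder 1 applies $\hat t_1$ to the sequences $w^n(m(b))$. In mode $\theta$, decoder 2 processes the blocks in increasing order of
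$$\varphi_\theta(b)=b_\theta-\sum_{\eta\ne\theta}b_\eta,$$
with ties broken in a fixed way. Processing $b$ is to produce $l(b)$ and, if $b\in[1,L-1]^K$, also $s_\theta(b+e_\theta)$. Suppose that all earlier blocks have been processed correctly.

The decoder then knows $s_\theta(b)$. Indeed, for a boundary block it computes this index from $(m(b),l(b))$. For any other block, $b-e_\theta$ lies in $[1,L-1]^K$ and precedes $b$, so the index has already been produced. The decoder measures block $b$ with the corresponding actions and forms the list $\mathcal L$.

If $b\notin[1,L-1]^K$, then $b$ is a boundary block and nothing more is needed. Otherwise, each block $b+e_\eta$ with $\eta\ne\theta$ precedes $b$, since $\varphi_\theta(b+e_\eta)=\varphi_\theta(b)-1$. The decoder thus knows $l(b+e_\eta)$ and computes $s_\eta(b+e_\eta)$. The only arguments of (22) left to determine are $l(b)$ and $s_\theta(b+e_\theta)$. The decoder looks for a unique pair $(l',s')$ with $l'\in\mathcal L$ that is consistent with (22). If there is no unique pair, it completes the measurements and estimates arbitrarily. Otherwise it continues, and at the end it applies $\hat t_{2\theta}$ symbol by symbol.

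*5) Analysis.* Consider an ideal experiment in which every block is measured with its correct actions. In this experiment, the lists and the true indices are independent of $\mathrm{bin}$. Under (21), there are at most $2\cdot2^{n(\alpha_\theta+\beta_\theta+6\delta)}$ candidate pairs at a block. A wrong pair matches (22) with probability at most $2\cdot2^{-n\delta}$.

Couple the actual experiment to the ideal one by using the same measurements as long as the actions agree. If (21) holds and no wrong pair matches at any block, the induction in step 4 shows that the two experiments coincide. For fixed $L$, a union bound over blocks and modes shows that the sum over $\theta$ of the probabilities of $\bar c_{nL^K}\not\le\Delta_\theta+\delta$ tends to zero. Hence this also holds for some deterministic sequence of codebooks and bin functions.

Since $c$ is bounded, $\mathrm E_\theta[\bar c_{nL^K}]\le\Delta_\theta+2\delta$ for all $\theta$ and large $n$. For lengths not divisible by $L^K$, the fewer than $L^K$ remaining symbols have a vanishing effect. Taking $L$ large and $\delta$ small in (23) proves (8). ∎

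## Appendix C: Proof of Proposition 1

By Proposition 2, it suffices to show that (8) attains the right-hand side of (6).

In case (a), take any admissible choice and set $W=V$, with $A$ read from $W$. Then $\alpha_1=0$. The Markov chain $U-(X,V)-Z$ gives $\beta_1=I(X;U|V,Z)$, so (8) equals the objective in (5).

In case (b), take a $\theta$-admissible choice and a pair $(v,u)$ of positive probability, with $v=(\hat t_1,a)$. Since $D_{2\theta}=0$, the map $\hat t_2(v,u,\cdot)$ serves, under $a$, every $x$ that has positive probability given $(v,u)$. As the mode is resolving, $X$ is a function of $(V,U,Z)$. The objective in (5) therefore equals $I(X;V)+H(X|V,Z)$, and $q(a|x,\hat t_1)$ is feasible in (7). Conversely, a kernel feasible in (7) becomes admissible on setting $U=X$ and using, for each pair $(x,a)$, a map that serves $x$ under $a$. This proves (7).

Now fix $\pi$ with $\max_\theta R_\theta(\pi)<\infty$, and a minimizer $q_\theta(a|x,\hat t_1)$ of (7) for each mode. In (9), choose $W=\hat T_1$ with test channel $\pi$, and $U=X$. Then $\alpha_\theta=I(X;A_\theta|\hat T_1)$ and $\beta_\theta=H(X|\hat T_1,A_\theta,Z_\theta)$. Thus (8) equals $\max_\theta R_\theta(\pi)$. ∎

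## Appendix D: Proof of Proposition 3 and Remark 5

For the upper bounds, use (8) with $W$ constant, $U=X$ and $A_\theta=X(\theta)$. Then $\beta_\theta=0$, while $\alpha_\theta=\log K=N/k$ in Proposition 3 and $\alpha_\theta=4$ in Remark 5.

For the lower bounds, run all modes on the same source sequence, and let $\mathbf A_i=(A_{\theta,i})_\theta$. Variables without a position index refer to an independent, uniformly chosen position. Let $\epsilon_\theta\le D+\epsilon$ be the average symbol error probability in mode $\theta$. Since $H(X^n)\le H(M)+H(Z_\theta^n|M)+H(X^n|M,Z_\theta^n)$, Fano's inequality gives
$$R\ge(1-\epsilon_\theta)N-h_{\rm b}(\epsilon_\theta)-\tfrac1nH(Z_\theta^n|M), \tag{24}$$
where $h_{\rm b}\le1$ is the binary entropy function. Write $D'=D+\epsilon$.

We use the counting argument behind the Johnson bound. For $\mathbf a\in\mathbb F^K$, let $\mathcal P(\mathbf a)$ be the set of source polynomials $x$ with $x(\theta)=a_\theta$ for at least $K/k$ values of $\theta$. Two distinct polynomials agree at no more than $k-1$ points. If $\mathcal P(\mathbf a)$ had $2k$ distinct members, the union of their agreement sets would have size at least
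$$2k\cdot\frac Kk-\binom{2k}2(k-1)>2K-2k^3=K,$$
which is impossible. Hence $|\mathcal P(\mathbf a)|<2k$. Also, by the definition of $\mathcal P$,
$$\frac1K\sum_\theta\Pr[A_\theta=X(\theta),\,X\notin\mathcal P(\mathbf A)]\le\frac1k. \tag{25}$$

*Non-adaptive codes.* Here $\mathbf A_i$ is a function of $M$. Specify first whether $Z_\theta$ is an erasure, a member of $\mathcal P(\mathbf A)$, or another polynomial. This gives
$$\tfrac1nH(Z_\theta^n|M)\le H(Z_\theta|\mathbf A)\le\log3+\log(2k)+N\Pr[A_\theta=X(\theta),\,X\notin\mathcal P(\mathbf A)].$$
Averaging (24) over $\theta$ and using (25), we get $R\ge(1-D'-1/k)N-\log(12k)$. Since $\log(12k)\le\log K=N/k$, the claim follows as $\epsilon\to0$.

*Sequential codes.* Let $\omega=\Pr[X\in\mathcal P(\mathbf A)]$. We have
$$\tfrac1nH(Z_\theta^n|M)\le H(Z_\theta)\le1+N\Pr[A_\theta=X(\theta)].$$
By (24) and (25), $R\ge(1-D'-\omega-1/k)N-2$. On the other hand, the channels (10) are deterministic, so $\mathbf A_i$ is a function of $(M,X^{i-1})$. Therefore
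$$N-R\le\tfrac1nH(X^n|M)\le H(X|\mathbf A)\le1+\log(2k)+(1-\omega)N,$$
that is, $R\ge\omega N-\log(4k)$. Adding the two bounds gives $2R\ge(1-D'-1/k)N-\log(16k)$. Since $\log(16k)\le N/k$, the claim follows.

*Two modes.* In Remark 5, (24) holds with $N=8$ and $\epsilon_\theta\to0$. For a non-adaptive code, distinguish three cases: action $\theta$ is wrong, both actions are correct, or only action $\theta$ is correct. Given $\mathbf A$, the measurement $Z_\theta$ is determined in the first two cases and has at most $16$ values in the third. Thus
$$\tfrac1nH(Z_\theta^n|M)\le\log3+4\Pr[\text{only action }\theta\text{ is correct}].$$
The last probability is at most $1/2$ for one of the two modes. Hence $R^{\rm na}\ge6-\log3$. ∎

## Appendix E: Proof of Proposition 4

*Converse.* Consider a code with success probability $P_s>0$, and let $Q$ be $P$ conditioned on success. Then $D(Q\|P)=-\log P_s$, and the pmf of Lemma 1 satisfies $\mathrm E_q[c]\le\Delta$. Thus (16) gives (12).

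*Achievability.* Let $q$ attain (11), and put $\beta=I(X;U|V)-I(Z;U|V)$. We may assume that $\beta\ge0$. Indeed, if $\beta<0$, replace $U$ by a constant. This increases $r$. It does not decrease $G$, so by (15) it does not increase $\Xi+r$. Hence it decreases $\Xi$, and the objective $\max\{\Xi,\Xi+r-R\}$ does not increase.

Choose an $n$-type $q_n$ within $O(1/n)$ of $q$ and supported within the support of $q$. Its information quantities differ from those of $q$ by $O((\log n)/n)$, and $\mathrm E_{q_n}[c]\le\Delta+O(1/n)$. Let $\mathsf T$ denote its type classes and conditional type classes. We write $\approx$ for equality up to a factor polynomial in $n$, and use the standard type estimates [17]. Set
$$\sigma_1=\frac{|\mathsf T_{V|X}|}{|\mathsf T_V|},\qquad\sigma_2=\frac{|\mathsf T_{U|VX}|}{|\mathsf T_{U|V}|},\qquad\sigma_3=\frac{|\mathsf T_{U|VZ}|}{|\mathsf T_{U|V}|},$$
$$N_1=\lfloor1/\sigma_1\rfloor,\qquad N_2=\lfloor1/\sigma_2\rfloor,\qquad N_3=\lceil4N_2\sigma_3\rceil.$$
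Since $\beta\ge0$, we have $N_1N_3\approx2^{nr(q)}$.

Draw $N_1$ sequences $v^n$ independently and uniformly from $\mathsf T_V$. For each, draw $N_2$ sequences independently and uniformly from $\mathsf T_{U|V}(v^n)$, and assign them independently and uniformly to $N_3$ bins. Given $x^n\in\mathsf T_X$, the encoder selects the first $v^n\in\mathsf T_{V|X}(x^n)$, and then the first associated $u^n\in\mathsf T_{U|VX}(v^n,x^n)$. It sends the index of $v^n$ and the bin of $u^n$. The sequence $v^n$ specifies $\hat t_1^n$ and $a^n$, so the code is non-adaptive. Decoder 2 looks for a unique codeword in the bin that belongs to $\mathsf T_{U|VZ}(v^n,z^n)$, and outputs a uniformly drawn element of $\mathsf T_{\hat T_2|VUZ}(v^n,u^n,z^n)$. In all other cases the operations are arbitrary.

Consider the following events, each conditioned on the preceding ones.

1. $X^n\in\mathsf T_X$. This has probability $\approx2^{-nE_1}$, where $E_1=D(q(x)\|p(x))$.
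2. Both selections succeed. Since $N_j\sigma_j\ge1/2$ for $j=1,2$, this has probability at least $(1-e^{-1/2})^2$.
3. $(Y^n,Z^n)\in\mathsf T_{YZ|XVU}$. This has probability $\approx2^{-nE_2}$, where $E_2$ is the conditional divergence of $q(y,z|x,v,u)$ from $p(y|x)p(z|x,y,a)$.
4. No other codeword in the bin belongs to $\mathsf T_{U|VZ}$. This is automatic if $N_2=1$. Otherwise $\sigma_2\le1/2$, so each other codeword, even if conditioned on having been rejected by the encoder, belongs to $\mathsf T_{U|VZ}$ with probability at most $2\sigma_3$. The event has probability at least $1-2N_2\sigma_3/N_3\ge1/2$.
5. The output completes the joint type $q_n$. This has probability $\approx2^{-nE_3}$, where $E_3=I(\hat T_2;X,Y|V,U,Z)$.

By the chain rule, $E_1+E_2+E_3=\Xi(q)$. Fixing the codebooks and the decoder's randomness gives a deterministic code with $N_1N_3$ messages for which $\bar c_n\le\Delta+O(1/n)$ with probability at least $n^{-O(1)}2^{-n\Xi(q)}$.

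If $N_1N_3>2^{nR}$, keep the $\lfloor2^{nR}\rfloor$ messages that contribute most to this probability, and map the source sequences of the other messages to any retained message. At least a fraction $2^{nR}/(2N_1N_3)$ of the probability is kept. This proves (13).

*Remaining claims.* By compactness of $\mathcal Q$, $F(R,\Delta+\epsilon)\to F(R,\Delta)$ as $\epsilon\downarrow0$, also when the limit is infinite. Hence (12) and (13) imply (14).

Finally, $F(R,\Delta)=0$ exactly when some feasible $q\in\mathcal Q$ has $\Xi(q)=0$ and $r(q)\le R$. As shown in Appendix A, such a $q$ yields an admissible choice with rate $r(q)$. Conversely, the cardinality reduction in Lemma 1 maps every admissible choice to a feasible element of $\mathcal Q$ with $\Xi=0$ and the same rate. These elements form a compact set, so the constrained minimum of (1) is attained whenever it is finite. Therefore $F(R,\Delta)=0$ if and only if $R$ is at least this minimum. ∎
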